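# BEST ARM IDENTIFICATION WITH ARBITRARY AND UNKNOWN CORRELATED SAMPLING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Correlated sampling can reduce the cost of best arm identification (BAI), but its benefit depends on the unknown reward function. We determine how much of this benefit survives when the confidence guarantee may not use any knowledge of the correlation. Rewards are bounded and may be arbitrarily dependent, both across arms and across replications. This covers common random numbers, antithetic variates, Latin hypercubes and randomized quasi-Monte Carlo (RQMC). Let $\varepsilon_j$ be the mean absolute error of a gap estimate based on $2^j$ replications. Discarding an arm with gap $\Delta$ then costs of order $\Delta^{-1}\big(1+\sum_{j:\varepsilon_j\gtrsim\Delta}2^j\varepsilon_j\big)\log(1/\delta)$ samples. One algorithm, **DY**adic **C**ancellation **E**limination (DYCE), attains this bound at every confidence level, up to an iterated logarithm, without knowing the $\varepsilon_j$. A matching minimax lower bound holds for every error profile that decays at least at the Monte Carlo rate. We also obtain finite-sample confidence intervals for RQMC that are valid for every bounded integrand. If the variance decays as $n^{-\theta}$, their width after $N$ evaluations is $O(N^{-\min(\theta/2,1)})$, with an extra logarithm at $\theta=2$. The previous rate was $N^{-\theta/(\theta+1)}$.

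## 1 INTRODUCTION

In fixed-confidence BAI, an agent must find the arm with the largest mean, with error probability at most $\delta$, from as few samples as possible. With independent samples the cost is of order $\sum_a\Delta_a^{-2}\log(1/\delta)$, where $\Delta_a$ are the gaps to the best mean (Garivier & Kaufmann, 2016). The manuscript *Best Arm Identification with Correlated Sampling* (Anonymous) asks whether this cost can be lowered without structural assumptions on the rewards. Its algorithm, CORSA, lets the arms share random numbers and saves a factor of order $1-\rho$, where $\rho$ is the induced correlation.

That answer has two limits. First, CORSA needs joint normality and the value of $\rho$, and both are properties of the unknown reward function. Second, its replications are independent, so the exponent of $\Delta_a$ cannot change. Simulation practice also correlates the replications. One can drive a queue with a scrambled Sobol' sequence, or draw virtual patients from a Latin hypercube. The averages may then converge much faster than $n^{-1/2}$, but the agent does not know whether they have. This leads to the question: how much of the gain from an arbitrary correlated sampling scheme is available to an agent who must be correct without knowing that gain?

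We answer this question up to universal constants as $\delta\to0$. Our contributions are as follows.

- We identify a complexity measure that depends only on the gaps and on the errors of ordinary sample averages. We prove that it is a minimax lower bound for every error profile that decays at least at the Monte Carlo rate (Theorem 1).
- We construct a confidence interval that is valid under arbitrary dependence and whose width follows the unknown errors of the scheme (Theorem 2). The algorithm DYCE uses it to match the lower bound (Theorem 3).
- We derive two consequences. For variance $n^{-\theta}$ with $1\le\theta<2$, the cost per arm is $\Delta^{-2/\theta}\log(1/\delta)$, so the full convergence rate of the scheme is retained (Corollary 1). For a general design with $n$ correlated replications, not knowing the variance adds a term of order $\sqrt n/\Delta$. This term is unavoidable, and existing methods pay $n/\Delta$ (Corollary 2).

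Three lines of earlier work are relevant.

**BAI with Dependent Arms.** Selection procedures with common random numbers usually assume normal outputs (Kim & Nelson, 2001; Fu et al., 2007). So does recent work on proxies of unknown correlation (Ma et al., 2026). Saad et al. (2023) handle bounded rewards with unknown covariance across arms. With $V_a$ the variance of the difference between arm $a$ and the best arm, they obtain $\sum_a(V_a/\Delta_a^2+1/\Delta_a)$ times a logarithm. They also give a refinement that compares each arm with any better arm, which we do not pursue. In all these works the replications are independent.

**Confidence Intervals under Correlated Sampling.** The standard approach repeats a design independently and applies an empirical Bernstein or betting bound to the resulting averages (Maurer & Pontil, 2009; Waudby-Smith & Ramdas, 2024). The closest work to ours is Jain et al. (2025). For RQMC variance $n^{-\theta}$, they obtain width $N^{-\theta/(\theta+1)}$ with an oracle choice of $n$. As Owen (2025) notes, such intervals shrink more slowly than the RQMC error itself. We close this gap down to the rate $1/N$, which no interval valid for all schemes can beat.

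**Adaptive Depth of Sampling.** Our sampling rule truncates a doubling computation at random, as in Rhee & Glynn (2015), but its continuation probabilities depend on the observed values. Lee & Valiant (2021) use early abandonment to estimate the fraction of biased coins in a population. Our lower bound adapts the rare biased coin construction (Chandrasekaran & Karp, 2014; Jamieson et al., 2016) to sampling without replacement at many scales.

## 2 PROBLEM FORMULATION AND SAMPLE COMPLEXITY

This section defines the model and recalls the existing benchmark.

Let $\mathcal K=\{1,\dots,K\}$. A *scheme* is the law of a random array $(Y_a^{(l)})_{a\in\mathcal K,\,l\ge1}$ such that

$$Y_a^{(l)}\in[0,1],\qquad \mathbb E\,Y_a^{(l)}=\mu_a\quad\text{for all }a,l. \tag{1}$$

Nothing is assumed about the dependence between entries. For the analysis, we label the unique best arm 1 and write $\mathcal K'=\mathcal K\setminus\{1\}$ and $\Delta_a=\mu_1-\mu_a$.

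**Learning Problem.** A *run* is an independent copy of the array, such as a fresh scrambling of a Sobol' sequence. At each step the agent selects a run, an arm and a replication index, and observes that entry at the cost of one sample. It stops after $\tau$ samples and recommends $\hat a_\tau$.

Fix $\delta\in(0,1/2)$. An algorithm is *valid* if, for every scheme with a unique best arm, it stops with a wrong recommendation with probability at most $\delta$.

**Error Profile.** A *dyadic interval* of length $2^j$ is a set $\{i2^j+1,\dots,(i+1)2^j\}$ with $i\ge0$. The *error profile* of arm $a\in\mathcal K'$ is

$$\varepsilon_{a,j}=\sup_{I\text{ dyadic},\ |I|=2^j}\ \mathbb E\left|\frac1{|I|}\sum_{l\in I}\big(Y_1^{(l)}-Y_a^{(l)}\big)-\Delta_a\right|,\qquad j\ge0. \tag{2}$$

Each expectation is at most the corresponding standard deviation, so variance bounds give bounds on the profile. The agent does not know the profile.

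**Existing Sample Complexity.** Suppose the agent reads $n$ replications from each run, and the average difference has variance $v_a$. Empirical Bernstein bounds on these averages discard arm $a$ at a cost of order

$$\left(\frac{nv_a}{\Delta_a^2}+\frac n{\Delta_a}\right)\log(1/\delta). \tag{3}$$

The second term protects against rare runs whose average is far from the mean. It grows with $n$, so it penalizes the long runs in which correlation helps most. For $v_a=n^{-\theta}$, the best choice of $n$ gives $\Delta_a^{-1-1/\theta}\log(1/\delta)$.

## 3 IMPROVED SAMPLE COMPLEXITY

We first define the complexity measure and state the lower bound. We then give two requirements that an optimal sampling rule must meet. Proofs are in the appendix.

### 3.1 SAMPLE COMPLEXITY UNDER UNKNOWN CORRELATION

Let $\kappa=2^{-9}$. For a sequence $h=(h_j)_{j\ge0}$ and a gap $\Delta$, define

$$\mathcal C(h,\Delta)=\frac1\Delta\Big(1+\sum_{j:\,h_j>\kappa\Delta}2^jh_j\Big),\qquad \mathcal C_a=\mathcal C(\varepsilon_a,\Delta_a). \tag{4}$$

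This quantity is nondecreasing in each $h_j$. Call $h$ *admissible* if $h_0\le1$ and $0\le h_{j+1}\le h_j/\sqrt2$ for all $j$. In other words, each doubling reduces the error bound at least as much as independent replication would. Sudden drops are allowed.

**Theorem 1.** *There is a universal constant $c_0>0$ with the following property. For $a\in\mathcal K'$, let $\Delta_a\in(0,1/4]$ and let $h_a$ be admissible. There is a scheme with these gaps and with $\varepsilon_{a,j}\le h_{a,j}$ for all $a,j$, on which every valid algorithm satisfies*

$$\mathbb E[\tau]\ \ge\ c_0\sum_{a\in\mathcal K'}\mathcal C(h_a,\Delta_a)\ \mathrm{kl}(\delta,1-\delta). \tag{5}$$

Here $\mathrm{kl}$ is the binary relative entropy, and $\mathrm{kl}(\delta,1-\delta)\sim\log(1/\delta)$ as $\delta\to0$.

**Technical Novelty.** The usual alternative instance shifts every sample slightly. Ours shifts a fraction of about $\Delta/h_j$ of certain blocks of length $2^j$. Each shift is too small to notice until a constant fraction of the block has been read. Excluding this alternative costs $2^jh_j/\Delta$ samples. We place different scales in different runs, so that their costs add.

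**Comparison to Existing Results.** With independent replications, $\varepsilon_{a,j}\le\sqrt{V_a/2^j}$, and so $\mathcal C_a=O(V_a/\Delta_a^2+1/\Delta_a)$. Common variance $\sigma^2$ and correlation $\rho$ give $V_a=2\sigma^2(1-\rho)$, which recovers the order of CORSA's gain. With correlated replications, (4) can be smaller by a power of $\Delta_a$ than (3) at its best $n$.

### 3.2 REQUIREMENTS ON THE SAMPLING RULE

The first requirement holds on every instance: the agent must open many runs.

**Proposition 1.** *On any scheme, a valid algorithm with $\mathbb E[\tau]<\infty$ samples arm $a\in\mathcal K'$ in at least $(1-\mu_1)\,\mathrm{kl}(\delta,1-\delta)/\Delta_a$ distinct runs, in expectation.*

Hence the term $n/\Delta_a$ in (3) cannot be removed by a better concentration inequality. To avoid it, the agent must abandon most runs early.

The second requirement is that the agent must be able to jump to a chosen replication index. The designs considered in Section 5 all allow this.

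**Proposition 2.** *Let $K=2$, $\theta\ge1$ and $\Delta\le2^{-7}$. There is a scheme with gap $\Delta$ and $\varepsilon_{2,j}\le2^{-\theta j/2}$ on which every valid algorithm that reads each arm of each run in the order $l=1,2,\dots$ satisfies*

$$\mathbb E[\tau]\ge c_\theta\,\Delta^{-1-2/(\theta+2)}\,\mathrm{kl}(\delta,1-\delta),$$

*where $c_\theta>0$ depends only on $\theta$.*

For $\theta=2$, reading in order thus costs $\Delta^{-3/2}$, while (4) is of order $\Delta^{-1}\log(1/\Delta)$.

## 4 OPTIMAL ALGORITHM

We first build a confidence interval for a single mean, and then use it to eliminate arms.

### 4.1 A CONFIDENCE INTERVAL FOR ANY SCHEME

Let $n=2^m$, and suppose each run supplies values $W^{(1)},\dots,W^{(n)}\in[0,1]$ with an arbitrary joint law. Let $\nu$ be the expectation of their average. Define

$$\varepsilon_j=\max_I\ \mathbb E\Big||I|^{-1}\sum_{l\in I}W^{(l)}-\nu\Big|,$$

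where $I$ ranges over the dyadic intervals of length $2^j$ in $[n]=\{1,\dots,n\}$.

**Sampling Rule.** Fix a center $c\in[0,1]$ and put $S(I)=\sum_{l\in I}(W^{(l)}-c)$. The *sibling* of a dyadic interval is the other half of the dyadic interval of twice its length that contains it. A *probe* opens a fresh run and proceeds as follows.

1. Read $W^{(l)}$ at a uniformly random $l\in[n]$. Accept $I=\{l\}$ with probability $|S(I)|$, and otherwise abort.
2. While $I\ne[n]$, read all entries of its sibling $I'$. With probability
$$\frac{|S(I)+S(I')|}{|S(I)|+|S(I')|},$$
accept $I\cup I'$ as the new $I$. Otherwise abort.

The probe *succeeds* if it accepts $[n]$. Informally, it follows one unit of deviation from $c$ until a deviation of the opposite sign cancels it.

**Lemma 1.** *A probe succeeds with probability at least $|\nu-c|$. It reads at most $n$ entries, and exactly $n$ if it succeeds. The expected number of entries read is at most $1+\sum_{j<m}2^j(\varepsilon_j+|\nu-c|)$.*

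**Confidence Interval.** Let $R=\lceil8\log(2/\delta)\rceil$. Read $R$ runs in full, and let $c$ be a median of their averages. Then perform complete probes with center $c$ until they have read at least $Rn$ entries in total. If $M$ probes were performed, report

$$[\,c-2R/M,\ c+2R/M\,]. \tag{6}$$

**Theorem 2.** *This procedure reads at most $(2R+1)n$ entries. For every joint law, the interval (6) contains $\nu$ with probability at least $1-\delta$. Moreover, with probability at least $1-\delta$,*

$$|c-\nu|\le4r\quad\text{and}\quad\frac{2R}M\le32r,\qquad\text{where } r=\frac1n\Big(1+\sum_{j=0}^m2^j\varepsilon_j\Big). \tag{7}$$

No variance is estimated. A good scheme cancels deviations quickly, so its probes are cheap, $M$ is large, and the interval is short.

Theorem 2 extends to unbounded values by clipping. Suppose it is known that $\mathbb E(|W^{(l)}|-b)_+\le\eta$ for all $l$. Clipping to $[-b,b]$ moves $\nu$ by at most $\eta$ and each $\varepsilon_j$ by at most $2\eta$. After rescaling, and widening the interval by $\eta$, the bound on the half-width becomes $32n^{-1}(2b+\sum_j2^j\varepsilon_j)+129\eta$. For Gaussian marginals with known variance and means in a known bounded set, $b=O(\sqrt{\log n})$ gives $\eta\le1/n$. Joint normality is not needed.

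### 4.2 DYCE ALGORITHM FRAMEWORK

**Elimination Rule.** In a level-$m$ *duel*, a challenger $b$ tries to eliminate a target $a$. We compute (6) for $W^{(l)}=(1+Y_b^{(l)}-Y_a^{(l)})/2$, with $n=2^m$ and with $\delta$ replaced by

$$\delta_m=\frac{\delta}{200(m+1)^2}.$$

The challenger wins if the interval lies strictly above $1/2$.

The profiles (2) only control duels involving arm 1, which is unknown, and trying all pairs would cost a factor $K$. We therefore give every arm a turn as challenger, and let it continue as long as its losses do not outnumber its wins.

---

**Algorithm 1:** One copy of DYCE

**Input:** Confidence level $\delta$. Set $\mathcal A=\mathcal K$.

For phases $m=0,1,2,\dots$:

1. Set $k=|\mathcal A|$.
2. For each arm $b$ in turn, if $b$ is still in $\mathcal A$, give it one credit. While $b$ has positive credit and $|\mathcal A|>\max(1,k/16)$:
   - Draw $a$ uniformly from $\mathcal A\setminus\{b\}$ and play a level-$m$ duel on fresh runs.
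   - If $b$ wins, remove $a$ from $\mathcal A$ and add one credit. Otherwise subtract one credit.
3. If $|\mathcal A|=1$, stop and output the remaining arm.

---

**Stopping and Decision Rule.** A copy that wrongly removes the best arm might never stop. To control the expected cost, we use the parallel simulation device of Chen & Li (2015). DYCE runs independent copies $i=1,2,\dots$ of Algorithm 1 at confidence levels $\delta2^{-i}$. Copy $i$ takes its $t$-th sample at time $2^{i-1}(2t-1)$. DYCE returns the answer of the first copy that stops.

**Theorem 3.** *DYCE is valid. There is a universal constant $C$ such that, for every scheme with a unique best arm and every $\delta\in(0,1/2)$,*

$$\mathbb E[\tau]\ \le\ C\sum_{a\in\mathcal K'}\mathcal C_a\Big(\log\frac1\delta+\log\big(1+\log\mathcal C_a\big)\Big). \tag{8}$$

Consider the schemes with given gaps $\Delta_a\le1/4$ whose profiles are bounded by admissible sequences $h_a$. By Theorems 1 and 3, the optimal worst-case cost of a valid algorithm on this class is

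$$\Theta\Big(\sum_{a\in\mathcal K'}\mathcal C(h_a,\Delta_a)\log(1/\delta)\Big)\quad\text{as }\delta\to0.$$

DYCE attains this order on all such classes simultaneously. For independent samples, (8) has the order of the bound of Karnin et al. (2013). In particular, it contains no $\log K$ factor.

Harmful correlation can make $\mathcal C_a$ large or infinite. To guard against this, alternate DYCE with a second instance that uses only the first replication of each run, both at level $\delta/2$. The second instance sees independent replications, and the total cost is at most twice the smaller of the two costs.

## 5 APPLICATION EXAMPLES

This section evaluates the bounds analytically for two families of schemes.

### 5.1 RANDOMIZED QUASI-MONTE CARLO

Let $Y_a^{(l)}=f_a(U_l)$, where $f_a:[0,1]^d\to[0,1]$ and $(U_l)$ is a scrambled Sobol' sequence. Every sufficiently long dyadic interval of indices gives a scrambled net, so known variance bounds apply to (2). The variance of an $n$-point average is $O(n^{-3}\log^{d-1}n)$ for sufficiently smooth integrands (Owen, 1997; 1998). It is $O(n^{-1-1/d})$ for indicators of sets whose boundary has finite Minkowski content (He & Wang, 2015). Such conditions affect the speed of our procedures, but not their validity.

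**Corollary 1.** *Suppose $\varepsilon_j=O(2^{-\theta j/2})$ with $\theta\ge1$. Then $\mathcal C(\varepsilon,\Delta)$ and the half-width bound in (7) are at most of the orders below. Here $N\ge2R+1$ is the budget for the interval, and $\bar N=N/\log(1/\delta)$. The orders in $\Delta$ are minimax optimal for valid algorithms.*

| Rate | $\mathcal C(\varepsilon,\Delta)$ | Best value in (3) | Half-width of (6) | Jain et al. (2025), fixed $\delta$ |
|---|---|---|---|---|
| $1\le\theta<2$ | $\Delta^{-2/\theta}$ | $\Delta^{-1-1/\theta}$ | $\bar N^{-\theta/2}$ | $N^{-\theta/(\theta+1)}$ |
| $\theta=2$ | $\Delta^{-1}\log(1/\Delta)$ | $\Delta^{-3/2}$ | $\bar N^{-1}\log\bar N$ | $N^{-2/3}$ |
| $\theta>2$ | $\Delta^{-1}$ | $\Delta^{-1-1/\theta}$ | $\bar N^{-1}$ | $N^{-\theta/(\theta+1)}$ |

For smooth simulators, DYCE therefore has complexity $O(\sum_a\Delta_a^{-1})$, with a constant that depends on the dimension and the smoothness. By Proposition 1, no scheme gives a better order when $\mu_1$ is bounded away from 1.

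### 5.2 GENERAL BLOCK DESIGNS

Many designs, such as Latin hypercubes, reduce variance only when a whole block of $n$ replications is averaged. Let $n$ be a power of two. We turn such a design into a scheme by putting the replications of each block in uniformly random order and concatenating independent blocks. Let $V_a$ be the variance of one difference $Y_1^{(l)}-Y_a^{(l)}$, and let $v_a$ be the variance of its block average.

**Corollary 2.** *For every block design, $\mathcal C_a=O(\mathcal B_a)$ with a universal constant, where*

$$\mathcal B_a=\frac{nv_a}{\Delta_a^2}+\frac{1+\sqrt{nV_a}}{\Delta_a}. \tag{9}$$

*Conversely, take any numbers with $\Delta_a\le1/4$, $nv_a\le V_a\le1$ and $n\le V_a/\Delta_a^2$. There is a block design with these gaps, and with variances at most $V_a$ and $v_a$, on which every valid algorithm needs $\Omega\big(\sum_a\mathcal B_a\,\mathrm{kl}(\delta,1-\delta)\big)$ samples in expectation.*

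The conditions of the converse say that the design is no worse than independent replication, and that one block is cheaper than solving the problem without it. The term $\sqrt{nV_a}/\Delta_a$ is the geometric mean of the block size $n$ and the cost $V_a/\Delta_a^2$ of independent replication.

For example, let $v_a=0$ and $V_a\asymp1$. An agent who knows that $v_a=0$ needs a single block. An agent who does not know it needs of order $(\sqrt n/\Delta_a)\log(1/\delta)$ samples, while (3) spends $(n/\Delta_a)\log(1/\delta)$.

## 6 CONCLUSION

Correlated sampling can change the exponent of the sample complexity of BAI, even when the guarantee assumes only bounded and unbiased samples. The achievable cost is given by (4), and a single algorithm attains it without knowledge of the correlation.

Theorem 1 is a worst-case statement over schemes that obey a given profile bound, and it concerns algorithms that are valid for all schemes. An algorithm tailored to one design may do better on that design. We have not optimized the constants. Finding the exact constant, and a matching lower bound for profiles that are not admissible, remain open.

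## REFERENCES

Anonymous. Best arm identification with correlated sampling. Manuscript.

K. Chandrasekaran and R. Karp. Finding a most biased coin with fewest flips. *COLT*, 2014.

L. Chen and J. Li. On the optimal sample complexity for best arm identification. arXiv:1511.03774, 2015.

M. C. Fu, J.-Q. Hu, C.-H. Chen, and X. Xiong. Simulation allocation for determining the best design in the presence of correlated sampling. *INFORMS Journal on Computing*, 2007.

A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

Z. He and X. Wang. On the convergence rate of randomized quasi-Monte Carlo for discontinuous functions. *SIAM Journal on Numerical Analysis*, 2015.

A. Jain, F. J. Hickernell, A. B. Owen, and A. G. Sorokin. Empirical Bernstein and betting confidence intervals for randomized quasi-Monte Carlo. arXiv:2504.18677, 2025.

K. Jamieson, D. Haas, and B. Recht. The power of adaptivity in identifying statistical alternatives. *NeurIPS*, 2016.

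Z. Karnin, T. Koren, and O. Somekh. Almost optimal exploration in multi-armed bandits. *ICML*, 2013.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.

S.-H. Kim and B. L. Nelson. A fully sequential procedure for indifference-zone selection in simulation. *ACM TOMACS*, 2001.

J. C. H. Lee and P. Valiant. Uncertainty about uncertainty: Optimal adaptive algorithms for estimating mixtures of unknown coins. *SODA*, 2021.

T. Ma, H. Qin, R. Zhu, and J. Zuo. Best-arm identification with generative proxy. arXiv:2607.06879, 2026.

A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

A. B. Owen. Scrambled net variance for integrals of smooth functions. *Annals of Statistics*, 1997.

A. B. Owen. Scrambling Sobol' and Niederreiter–Xing points. *Journal of Complexity*, 1998.

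A. B. Owen. Error estimation for quasi-Monte Carlo. arXiv:2501.00150, 2025.

C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

E. M. Saad, G. Blanchard, and N. Verzelen. Covariance adaptive best arm identification. arXiv:2306.02630, 2023.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *JRSS B*, 2024.

## A APPENDIX

In the lower bounds we may assume $\mathbb E[\tau]<\infty$ under the true scheme $P$. Let $Q$ be a scheme with a different unique best arm. The event $\{\tau<\infty,\ \hat a_\tau=1\}$ has probability at least $1-\delta$ under $P$ and at most $\delta$ under $Q$. By data processing, as in Kaufmann et al. (2016), the laws of the transcript up to time $\tau$ satisfy

$$\mathrm{KL}(P^\tau\,\|\,Q^\tau)\ge\mathrm{kl}(\delta,1-\delta). \tag{10}$$

This remains true if extra information is added to the transcript.

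### A.1 PROOF OF PROPOSITION 1.

We may assume $\mu_1<1$. Take $q\in(\Delta_a/(1-\mu_a),1)$. Define $Q$ by replacing all entries of arm $a$ by 1, independently in each run with probability $q$. Then arm $a$ is best under $Q$.

Let $D$ be the number of runs in which arm $a$ is sampled. Keeping only the outcome in which none of these runs is modified gives $dQ^\tau\ge(1-q)^D\,dP^\tau$. Hence

$$\mathrm{kl}(\delta,1-\delta)\le\mathbb E[D]\log\frac1{1-q}.$$

As $q\downarrow\Delta_a/(1-\mu_a)$, the logarithm tends to $\log\big(1+\frac{\Delta_a}{1-\mu_1}\big)\le\frac{\Delta_a}{1-\mu_1}$. $\square$

### A.2 PROOF OF THEOREM 1.

We first treat one scale.

**Lemma 2.** *Let $n\ge256$ be a power of two, and let arm $a\in\mathcal K'$ be independent of the other arms. Suppose that a run is marked with probability $\pi$. Suppose that in a marked run, the consecutive blocks of length $n$ of arm $a$ are independent, uniformly random arrangements of $n/2$ high values $\mu_a+\alpha$ and $n/2$ low values $\mu_a-\alpha$. If $\Delta_a\le\pi\alpha/(2\sqrt n)$, then the number $T$ of samples that a valid algorithm takes from arm $a$ in marked runs satisfies*

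$$\mathbb E[T]\ge\frac{\pi\alpha\sqrt n}{336\,\Delta_a}\,\mathrm{kl}(\delta,1-\delta).$$

*Proof.* Put $s=\lceil\sqrt n\rceil$, so that $s\le n/8$ and $s^2\le2n$. Put $q=\Delta_an/(\pi\alpha s)\le1/2$. Under $Q$, each block of a marked run is modified independently with probability $q$. A modified block has $n/2+s$ high values, arranged uniformly at random. The mean of every entry of arm $a$ rises by $\pi q\cdot2\alpha s/n=2\Delta_a$. Thus $Q$ is a scheme whose best arm is $a$.

Add the marks of the opened runs to the transcript. For a block $B$ of a marked run, let $T_B$ be the number of distinct entries read. Let $\Lambda_B$ be the likelihood ratio of their values, modified against balanced. For blocks of unmarked runs, set $T_B=0$ and $\Lambda_B=1$. Then

$$\log\frac{dP^\tau}{dQ^\tau}=\sum_B-\log(1-q+q\Lambda_B).$$

Each term is at most $\mathbb 1\{T_B\ge1\}\log2$, and $\mathbb E[\tau]<\infty$. We may therefore take expectations term by term.

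Fix $B$, and let $\Lambda$ be the likelihood ratio of the first $\min(T_B,n/4)$ values read from it. Before each of these reads, under either composition of the block, at least $n/4$ high values and $n/8$ low values are unread. The two laws of the next value are therefore mutually absolutely continuous. The inequality $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ bounds their divergence by

$$\frac{s^2}{(n/4)(n/8)}\le\frac{64}n.$$

Optional stopping and the chain rule give

$$\mathbb E\Lambda=1,\qquad\mathbb E[-\log\Lambda]\le64\,\mathbb E[T_B]/n. \tag{11}$$

Let $F=\{T_B>n/4\}$. We claim that

$$-\log(1-q+q\Lambda_B)\le-q\log\Lambda+2q\Lambda\mathbb 1_F. \tag{12}$$

Outside $F$ we have $\Lambda_B=\Lambda$, and (12) follows from concavity of the logarithm. On $F$, the left side is at most

$$-\log(1-q)=-\log(1-q+q\Lambda)+\log\Big(1+\frac{q\Lambda}{1-q}\Big)\le-q\log\Lambda+2q\Lambda.$$

Since $2\log\Lambda\le\Lambda$ and $\Lambda-1-\log\Lambda\ge0$, we also have

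$$\Lambda\mathbb 1_F\le2(\Lambda-1-\log\Lambda)+2\cdot\mathbb 1_F.$$

By (11) and Markov's inequality, the expectation of (12) is at most

$$5q\,\mathbb E[-\log\Lambda]+4q\,\mathbb P(F)\le336\,q\,\mathbb E[T_B]/n.$$

Sum over $B$, apply (10), and use $q/n\le\Delta_a/(\pi\alpha\sqrt n)$. $\square$

We now prove the theorem. Let arm 1 be the constant $1/2$, and construct the other arms independently. Fix $a$ and write $h_j=h_{a,j}$, $\Delta=\Delta_a$ and $\mu_a=1/2-\Delta$.

The sequence $w_j=2^{j/2}h_j$ is nonincreasing and at most 1. Let $J=\{j\ge8:h_j\ge32\Delta\}$, which is finite. Group the elements of $J$ according to the interval $(2^{-g-1},2^{-g}]$ that contains $w_j$. Let $J^*$ consist of the largest element of each nonempty group. Summing geometric series, across groups and within groups respectively, gives

$$\sum_{j\in J^*,\,j\ge i}w_j\le3w_i\ \text{ for all }i,\qquad\sum_{j\in J}2^jh_j\le7\sum_{j\in J^*}2^jh_j. \tag{13}$$

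Give a run the type $j\in J^*$ with probability $w_j/4$. These probabilities sum to at most $3/4$. In a run of type $j$, arm $a$ consists of balanced blocks as in Lemma 2, with $n=2^j$ and $\alpha=1/4$. In all other runs it is the constant $\mu_a$. This construction satisfies (1).

Consider a dyadic interval of length $2^i$ in a run of type $j$. If $i\ge j$, its average is exactly $\mu_a$. If $i<j$, its entries are negatively correlated, so the mean absolute error of the average is at most $2^{-i/2}/4$. By (13), $\varepsilon_{a,i}\le2^{-i/2}w_i=h_i$, as required.

For $j\in J^*$, apply Lemma 2 with the runs of type $j$ marked. Its condition holds because $\pi\alpha/(2\sqrt n)=h_j/32\ge\Delta$. Also $\pi\alpha\sqrt n=2^jh_j/16$. The types are disjoint, so the resulting bounds add. Combining them with (13) and Proposition 1, the expected number of samples of arm $a$ is at least a universal constant times

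$$\frac1\Delta\Big(1+\sum_{j\in J}2^jh_j\Big)\,\mathrm{kl}(\delta,1-\delta). \tag{14}$$

It remains to compare (14) with (4). The levels $j<8$ contribute $O(1)$ to the sum in (4). Let $j_0$ be the least $j\ge8$ outside $J$. For $j\ge j_0$ we have $h_j<32\Delta\cdot2^{-(j-j_0)/2}$, so $h_j>\kappa\Delta$ forces $j<j_0+28$. Each of these levels contributes at most $2^{14}\cdot2^{j_0-1}h_{j_0-1}$, and $j_0-1$ either lies in $J$ or equals 7. Thus (14) is at least a universal constant times $\mathcal C(h,\Delta)\,\mathrm{kl}(\delta,1-\delta)$. Summing over $a$ completes the proof. $\square$

### A.3 PROOF OF PROPOSITION 2.

Let $A$ be the least power of two with $A\ge\Delta^{-2/(\theta+2)}$. Put $p=A^{-\theta/2}/2$ and $\eta=8\Delta\le1/16$.

Arm 1 is the constant $1/2$, and $\mu_2=1/2-\Delta$. In each run, arm 2 alternates between stretches of length $A$ with the constant values $\mu_2+x/4$ and $\mu_2+x'/4$. The pair $(x,x')$ is drawn once per run, with the following laws.

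| $(x,x')$ | $(1,-1)$ | $(-1,1)$ | $(0,1)$ | $(0,0)$ |
|---|---|---|---|---|
| $P$ | $p/2$ | $p/2$ | $0$ | $1-p$ |
| $Q$ | $p/2+\eta$ | $p/2$ | $2\eta$ | $1-p-3\eta$ |

Under $P$, we have $\varepsilon_{2,j}=p/4\le2^{-\theta j/2}$ for $2^j\le A$, and $\varepsilon_{2,j}=0$ otherwise. Under $Q$, both $x$ and $x'$ have mean $\eta$, so arm 2 has mean $\mu_2+2\Delta$ and is best.

When a run is read in order, only entries 1 and $A+1$ of arm 2 contribute to the divergence. By the $\chi^2$ bound, entry 1 contributes at most

$$\frac{\eta^2}{p/2+\eta}+\frac{\eta^2}{1-p-\eta}\le\frac{4\eta^2}p.$$

Entry $A+1$ contributes at most $-\log\big(1-\frac{2\eta}{1-p-\eta}\big)\le10\eta$, and it is reached in at most $\tau/A$ runs. By (10),

$$\mathrm{kl}(\delta,1-\delta)\le\mathbb E[\tau]\Big(\frac{4\eta^2}p+\frac{10\eta}A\Big).$$

Both terms in parentheses are $O(\Delta^{1+2/(\theta+2)})$, with constants depending only on $\theta$. $\square$

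### A.4 PROOF OF LEMMA 1.

Condition on the run. We show by induction that each dyadic interval $I\subseteq[n]$ is accepted with probability $|S(I)|/n$.

This is clear for singletons. For siblings $I$ and $I'$, the events of accepting $I$ and of accepting $I'$ are disjoint. Their union $I\cup I'$ is therefore accepted with probability

$$\frac{|S(I)|+|S(I')|}n\cdot\frac{|S(I)+S(I')|}{|S(I)|+|S(I')|}=\frac{|S(I\cup I')|}n.$$

If both sums vanish, neither sibling is accepted and the formula still holds.

The success probability is thus $\mathbb E|S([n])|/n$, which is at least $|\nu-c|$ by Jensen's inequality. Some interval of length $2^j$ is accepted with probability

$$\sum_{|I|=2^j}\frac{\mathbb E|S(I)|}n\le\varepsilon_j+|\nu-c|.$$

For $j<m$, this event causes exactly $2^j$ further reads. Adding the first read gives the bound on the expected cost. The total is at most $1+\sum_{j<m}2^j=n$, with equality on success. $\square$

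### A.5 PROOF OF THEOREM 2.

The $R$ full runs cost $Rn$ entries, and the probes cost less than $Rn+n$. Given $c$, regard the probes as the start of an infinite i.i.d. sequence with success probability $p\ge|\nu-c|$.

*Coverage.* A successful probe costs $n$, so at most $R$ of the first $M$ probes succeed. If (6) misses $\nu$, then $p>2R/M$, and hence $M\ge M_1:=\lceil2R/p\rceil$. In that case the first $M_1$ probes contain at most $R$ successes, although the expected number is at least $2R$. By the Chernoff bound, this has probability at most $e^{-R/4}\le\delta$.

*Width.* By Markov's inequality, the average of a full run is within $4\varepsilon_m$ of $\nu$ with probability at least $3/4$. By Hoeffding's inequality, $|c-\nu|\le4\varepsilon_m\le4r$ except with probability $e^{-R/8}\le\delta/2$.

Fix such a $c$. By Lemma 1, the cost $X$ of a probe satisfies $0\le X/n\le1$ and $\mathbb E[X/n]\le4r$. Hence

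$$\mathbb E\,e^{X/n}\le1+4(e-1)r\le e^{8r}.$$

Let $M_0=\lfloor R/(16r)\rfloor$. The first $M_0$ probes cost at least $Rn$ with probability at most $e^{8rM_0-R}\le e^{-R/2}\le\delta/2$. Otherwise $M\ge M_0+1>R/(16r)$, which gives (7). $\square$

### A.6 PROOF OF THEOREM 3.

We first analyze one copy of Algorithm 1. Let $\mathcal E$ be the event that it never removes arm 1.

*Validity.* Consider a phase that starts with $k$ arms. It has fewer than $k$ wins. Each challenger has at most one more loss than it has wins, so there are at most $3k$ duels.

At every duel, $|\mathcal A|-1\ge|\mathcal A|/2\ge k/32$. Any given arm is therefore the target with conditional probability at most $32/k$. If the target is arm 1, then $\nu<1/2$, and by Theorem 2 the challenger wins with probability at most $\delta_m$. Therefore

$$\mathbb P(\mathcal E^c)\le\sum_m96\,\delta_m\le\delta.$$

*Duels with arm 1 as challenger.* Call $a\in\mathcal K'$ *easy* in phase $m$ if $2^m\ge128\,\mathcal C_a$. Consider a duel of arm 1 against an easy arm. Splitting the sum in (7) at the threshold $\kappa\Delta_a$ gives

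$$r\le2^{-m}\Delta_a\mathcal C_a+2\kappa\Delta_a\le3\Delta_a/256.$$

By Theorem 2, with probability at least $1-\delta_m$ the lower end of the interval is at least $\frac12+\frac{\Delta_a}2-36r>\frac12$. In that case arm 1 wins.

*Progress in one phase.* Let $u_m$ be the number of arms in $\mathcal K'$ that are not easy in phase $m$. Let $k_m$ be the size of $\mathcal A$ at the start of phase $m$. We set $k_m=0$ if the copy has already stopped or has removed arm 1. We claim that

$$\mathbb E[k_{m+1}]\le\tfrac14\mathbb E[k_m]+640\,u_m. \tag{15}$$

Condition on the history before phase $m$. If $k_m\le640u_m$, it suffices to note that $k_{m+1}\le k_m$.

Suppose instead that $k_m>640u_m$. Each duel with arm 1 as challenger is then won with conditional probability at least

$$1-\frac{32u_m}{k_m}-\delta_m\ge\frac9{10}.$$

So $9^{-\text{credit}}$ is a supermartingale during the turn of arm 1, and its credit reaches zero with probability at most $1/9$.

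If its credit does not reach zero, then either arm 1 is removed or the phase ends with $|\mathcal A|\le\max(1,k_m/16)$. In both cases $k_{m+1}\le k_m/16$. Since $\frac19+\frac1{16}\le\frac14$, this proves (15).

*Cost of one copy.* Iterating (15) gives

$$\mathbb E[k_m]\le4^{-m}K+640\sum_{i<m}4^{-(m-1-i)}u_i.$$

Put $\ell_m=\log((m+2)/\delta)$. A level-$m$ duel costs $O(2^m\ell_m)$ samples, and on $\mathcal E$ phase $m$ has at most $3k_m$ duels. Writing $\lesssim$ for inequality up to a universal constant,

$$\mathbb E[\tau\mathbb 1_{\mathcal E}]\lesssim\sum_m2^m\ell_m\,\mathbb E[k_m]\lesssim K\ell_0+\sum_i2^i\ell_iu_i=K\ell_0+\sum_{a\in\mathcal K'}\ \sum_{i:\,2^i<128\,\mathcal C_a}2^i\ell_i.$$

Since $\mathcal C_a\ge1$, this is $O(\Phi(\delta))$, where $\Phi(\delta)$ denotes the sum in (8).

*Combining the copies.* The total error probability is at most $\sum_i\delta2^{-i}=\delta$, so DYCE is valid.

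Let $\tau_i$ and $\mathcal E_i$ refer to copy $i$ when it is run on its own. Almost surely some $\mathcal E_i$ occurs, and $\tau\le2^i\tau_i$ for every $i$. Decompose according to the first $i$ for which $\mathcal E_i$ occurs. By independence,

$$\mathbb E[\tau]\le\sum_{i\ge1}2^i\,\mathbb E[\tau_i\mathbb 1_{\mathcal E_i}]\prod_{j<i}\mathbb P(\mathcal E_j^c)\lesssim\sum_{i\ge1}2^i(1+i)\,2^{-i(i-1)/2}\,\Phi(\delta)\lesssim\Phi(\delta).\qquad\square$$

### A.7 PROOF OF COROLLARY 1.

The condition $\varepsilon_j>\kappa\Delta$ implies $2^j=O(\Delta^{-2/\theta})$. Also $2^j\varepsilon_j=O(2^{j(1-\theta/2)})$. Summing over $j$ gives the stated orders of $\mathcal C$.

For the interval, take $n$ to be the largest power of two with $(2R+1)n\le N$, and evaluate the same sum in (7).

For optimality, the sequence $h_j=2^{-\theta j/2}$ is admissible and $\mathcal C(h,\Delta)$ has exactly the stated order. Theorem 1 applies. $\square$

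### A.8 PROOF OF COROLLARY 2.

*Upper bound.* Within a block, the differences are exchangeable. Their common covariance $\gamma$ satisfies $v_a-\gamma=(V_a-\gamma)/n\ge0$. So a dyadic average of length $2^j<n$ has variance at most $V_a2^{-j}+v_a$. For $2^j\ge n$, its variance is $nv_a2^{-j}$. Hence $\varepsilon_{a,j}\le x_j+y_j$, where

$$x_j=\sqrt{V_a2^{-j}}\ \mathbb 1\{2^j<n\},\qquad y_j=\sqrt{nv_a2^{-j}}.$$

Considering which of $x_j$ and $y_j$ is larger gives

$$\varepsilon_{a,j}\,\mathbb 1\{\varepsilon_{a,j}>\kappa\Delta_a\}\le2x_j+2y_j\,\mathbb 1\{y_j>\kappa\Delta_a/2\}.$$

Multiply by $2^j$ and sum. The two geometric series are $O(\sqrt{nV_a})$ and $O(nv_a/\Delta_a)$, which proves $\mathcal C_a=O(\mathcal B_a)$.

*Lower bound.* Let arm 1 be the constant $1/2$, and make the other arms independent. Proposition 1 supplies the term $1/\Delta_a$. For each arm, use the construction below that corresponds to the larger of the two remaining terms.

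For the term $\sqrt{nV_a}/\Delta_a$, we may assume $n\ge2^{14}$, since otherwise it is $O(1/\Delta_a)$. Form each block from 64 independent balanced blocks of length $n/64$, with $\alpha=\sqrt{V_a}/4$. The block average has variance zero. The assumption $n\le V_a/\Delta_a^2$ is exactly the condition of Lemma 2 for block length $n/64$ and $\pi=1$. That lemma gives the required bound.

For the term $nv_a/\Delta_a^2$, use independent entries $\mu_a\pm\alpha$ with equal probabilities, where $\alpha=\sqrt{nv_a}/4$. Both variance constraints hold. If $\alpha<4\Delta_a$, the term is $O(1)$. Otherwise, define $Q$ by raising the probability of the high value to $1/2+\Delta_a/\alpha$. Arm $a$ is then best, and the divergence per sample is

$$-\tfrac12\log\big(1-4\Delta_a^2/\alpha^2\big)\le3\Delta_a^2/\alpha^2.$$

By (10), arm $a$ is sampled at least $\alpha^2\,\mathrm{kl}(\delta,1-\delta)/(3\Delta_a^2)$ times in expectation. Summing over the arms completes the proof. $\square$
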